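# Deterministic Spectral Density Estimation of Graphs: Universal Probe Vectors and Tight Sparsification Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Probe vectors reduce spectral density estimation to matrix-vector products, and graph sparsification makes those products cheap. Existing guarantees draw the probes after the graph is fixed. The best deterministic algorithm with linear dependence on the number of nodes $n$ needs time exponential in the inverse accuracy $1/\varepsilon$. This paper proves that one fixed set of $O(\varepsilon^{-2}\log n)$ sign vectors estimates the spectral density of **every** weighted graph on $n$ nodes to Wasserstein error $\varepsilon$. This number is optimal up to a factor $\log(1/\varepsilon)$. Hard-wiring the vectors gives a non-uniform deterministic algorithm with $O(n\varepsilon^{-2})$ graph queries and running time $O(n\varepsilon^{-5}\log n)$. Almost every sign table works, although we do not construct one explicitly. We also show that $\Theta(n\varepsilon^{-2})$ is the exact order of the deterministic query complexity of the problem, and of both the size and the query complexity of nuclear sparsifiers. The last two results close the logarithmic gaps left by Jin et al. (2024).

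## 1 Introduction

The eigenvalue distribution of the normalized adjacency matrix, called the spectral density, summarizes the structure of a graph at many scales. It is used to compare networks, to test generative models, and to build graph and node features (Cohen-Steiner et al., 2018; Dong et al., 2019).

Large graphs cannot be diagonalized. Practical estimators instead apply polynomial filters to a few random *probe vectors* and average the resulting quadratic forms (Hutchinson, 1990; Weiße et al., 2006). Jin et al. (2024) showed that one may first discard all but $O(n\varepsilon^{-2})$ heavy edges. The result, called a *nuclear sparsifier*, gives a randomized algorithm with running time $O(n\varepsilon^{-3})$.

Much less is known without fresh randomness. The guarantees for probing concern a graph chosen independently of the probes, so they do not cover a graph that has been learned or edited using earlier estimates. The deterministic algorithm of Jin et al. (2024) avoids probes and takes time $n\,2^{O(\varepsilon^{-1}\log(1/\varepsilon))}$. That bound is already superpolynomial at $\varepsilon=1/\log n$. Their lower bounds for nuclear sparsifiers miss the upper bound by a factor $\log^2(1/\varepsilon)$, and they leave open the optimal query complexity and running time of spectral density estimation.

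This paper addresses the deterministic side of these questions. Our results are as follows.

(1) A single draw of $O(\varepsilon^{-2}\log n)$ sign vectors is accurate for all weighted graphs and all Lipschitz filters at once. No probe set with this property has fewer than $\Omega(\varepsilon^{-2}\log n/\log(1/\varepsilon))$ vectors.

(2) With these vectors stored in a fixed table, the spectral density of every graph can be estimated deterministically in time $O(n\varepsilon^{-5}\log n)$, using $O(\log n)$-bit arithmetic. We also give two algorithms that need no table, at a price in either time or precision.

(3) Deterministic spectral density estimation requires $\Omega(n\varepsilon^{-2})$ queries. Nuclear sparsifiers require $\Omega(n\varepsilon^{-2})$ entries and, even with randomization, $\Omega(n\varepsilon^{-2})$ queries. All three bounds are tight.

### 1.1 Related works

**Sublinear spectral density estimation.** Cohen-Steiner et al. (2018) gave a randomized algorithm with $2^{O(1/\varepsilon)}$ queries. Matching lower bounds on large graphs are known for random-walk transcripts (Jin et al., 2023; Peng et al., 2026) and for local queries (Li et al., 2026). Braverman et al. (2022) obtained randomized time $O(n\varepsilon^{-7})$. The closest work is Jin et al. (2024), whose sparsifier we use unchanged.

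**Trace estimation and deterministic linear algebra.** Chen et al. (2021) and Braverman et al. (2022) analyze probing for a fixed matrix. Bekas et al. (2007) use probes to estimate diagonals. Bhattacharjee et al. (2024) find fixed sets of *entries* that approximate every bounded-entry matrix in spectral norm. Fixing randomness by a union bound goes back to Adleman (1978). Applied to discretized sparsifiers, that argument gives $O(\varepsilon^{-4}\log n)$ probes. Our analysis obtains the optimal exponent and also covers dense graphs that have not been sparsified.

**Chaining and operator perturbation.** Random sparse approximation followed by chaining is a standard route to uniform bounds, as in the use of Maurey's method by Rudelson and Vershynin (2008). We also use the Schatten-norm Lipschitz theorem of Potapov and Sukochev (2011). Lemma B.1 is an averaged relative of the operator Zygmund inequality of Aleksandrov and Peller (2010), and we prove it directly. Our hard graphs are 2-lifts (Bilu and Linial, 2006).

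## 2 Estimating Spectra with Fixed Probes: Summary of Main Components

### 2.1 Estimation Setup

Consider an undirected graph on $n\ge2$ nodes with weights $w_{ab}\ge0$ and degrees $d_a=\sum_b w_{ab}$. Its normalized adjacency matrix has entries $A_{ab}=w_{ab}/\sqrt{d_ad_b}$, with zero rows at isolated nodes. It belongs to
$$\mathcal A_n=\{A\in\mathbb R^{n\times n}: A=A^\top,\ A_{ab}\ge0,\ \|A\|\le1\}.$$

Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $A$. The spectral density is $\mu_A=\frac1n\sum_i\delta_{\lambda_i}$. The task is to output a finitely supported distribution $\hat\mu$ with $W_1(\hat\mu,\mu_A)\le\varepsilon$, where
$$W_1(\mu,\nu)=\sup_{f\text{ 1-Lipschitz}}\Big|\int f\,d\mu-\int f\,d\nu\Big|.$$
Such a distribution can be converted to a list of $n$ eigenvalue estimates without increasing the error (Cohen-Steiner et al., 2018, Lemma 8).

We use the access model of Jin et al. (2024). A query $(a,i)$ returns $d_a$ and the $i$th heaviest edge at $a$ with its weight. Ties are ordered arbitrarily.

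### 2.2 Probing and sparsification

A nonzero probe matrix $S\in\mathbb R^{n\times m}$ defines the probability measure
$$\mu_{A,S}=\sum_i\frac{\|S^\top u_i\|^2}{\|S\|_F^2}\,\delta_{\lambda_i},\qquad \int f\,d\mu_{A,S}=\frac{\operatorname{tr}(S^\top f(A)S)}{\|S\|_F^2}.$$
Its first $k$ moments can be computed with $km$ matrix-vector products.

A matrix $M$ is an *$\varepsilon$-nuclear approximation* of $A$ if $\|A-M\|_*\le\varepsilon n$. For symmetric $M$, Mirsky's inequality then gives $W_1(\mu_A,\mu_M)\le\varepsilon$.

The notation is collected in Appendix A.

## 3 Main Algorithm and Theoretical Results

### 3.1 Informal Key Theoretical Findings

1. **Probes can be reused indefinitely.** An adversary who knows the probes and chooses all edge weights cannot move the estimate by more than $O(\sqrt{\log n/m})$.

2. **Matchings are nearly the hardest graphs for fixed probes.** Probes that are accurate on all matchings already need almost as many columns as suffice for all graphs.

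3. **Keeping the heavy edges is optimal.** In the worst case, no other rule saves more than a constant factor in entries or queries, even if it may create entries of any size or sign.

### 3.2 Estimation Strategy

Let $C_0$ be the constant in Theorem 3.1 below, and let $T_t$ be the Chebyshev polynomials.

> **Algorithm 1: Spectral density estimation with a fixed table**
>
> **Input:** graph access, accuracy $\varepsilon$, and a sign table $\Xi$.
>
> 1. Set $\eta=\varepsilon/3$, $k=\lceil10/\eta\rceil$, and $m=\lceil C_0^2\eta^{-2}\log n\rceil$.
> 2. Form $\tilde A$ by keeping the entries of $A$ for which $w_{ab}\ge\frac{\eta^2}{2}\max(d_a,d_b)$.
> 3. Let $S$ be the top-left $n\times m$ block of $\Xi$ divided by $\sqrt m$. If $m>n$, use $S=I$.
> 4. Compute $\tau_t=\frac1n\operatorname{tr}(S^\top T_t(\tilde A)S)$ for $t\le k$ by the three-term recurrence.
> 5. Output the distribution that Lemma C.1 constructs from $\tau_1,\dots,\tau_k$.

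### 3.3 Uniform Accuracy and Running Time

Our main theorem controls the estimates at individual nodes as well as their average.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $1\le m\le n$, and let $S\in\mathbb R^{n\times m}$ have independent uniform entries in $\{\pm1/\sqrt m\}$. With probability at least $1-n^{-4n}$, simultaneously for all $A\in\mathcal A_n$ and all 1-Lipschitz $f:[-1,1]\to\mathbb R$,*
$$\frac1n\sum_{a=1}^n\big|(f(A)SS^\top)_{aa}-f(A)_{aa}\big|\le C_0\sqrt{\frac{\log n}{m}}.\tag{1}$$
*In particular, $\sup_{A\in\mathcal A_n}W_1(\mu_{A,S},\mu_A)\le C_0\sqrt{\log n/m}$.*

Since $\sum_{n\ge2}n\cdot n^{-4n}<0.01$, one infinite random sign table works for all $n$ and $m\le n$ with probability at least $0.99$. Fix such a table $\Xi$.

**Theorem 3.2.** *Let $1/n\le\varepsilon<1$. The spectral density of every weighted graph can be estimated deterministically to error $\varepsilon$ with $O(n\varepsilon^{-2})$ queries in each of the following ways.*

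*(a) With the table $\Xi$, in $O(n\varepsilon^{-5}\log n)$ operations on $O(\log n)$-bit numbers.*

*(b) Without a table, in $n\,2^{O(1/\varepsilon)}$ operations on $O(\log n)$-bit numbers.*

*(c) Without a table, in $O(n\varepsilon^{-3}\log n)$ Real RAM operations.*

In (a) and (b), input weights are assumed to fit in $O(\log n)$ bits. Part (a) is non-uniform: it reads $O(n\varepsilon^{-2}\log n)$ stored bits that do not depend on the graph.

Part (c) holds in the model in which Jin et al. (2024) state their result. Unlike their algorithm, however, it relies on unit-cost arithmetic with very long numbers. We therefore regard (a) and (b) as the meaningful comparisons.

### 3.4 Matching Lower Bounds

**Theorem 3.3.** *Let $n^{-1/2}\le\varepsilon\le1/64$. Suppose a nonzero $S\in\mathbb R^{n\times m}$ satisfies $W_1(\mu_{A,S},\mu_A)\le\varepsilon$ for every unweighted graph of maximum degree at most one. Then $\mathbb R^m$ contains at least $n/2$ unit vectors whose pairwise inner products are at most $16\varepsilon$ in absolute value. Consequently,*
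$$m=\Omega\Big(\frac{\log n}{\varepsilon^2\log(1/\varepsilon)}\Big).$$

The remaining factor $\log(1/\varepsilon)$ is the classical gap between the random construction of nearly orthogonal vectors and the lower bound of Alon (2009).

**Theorem 3.4.** *There is an absolute $c>0$ such that the following hold for $n^{-1/2}\le\varepsilon\le2^{-13}$, even on unweighted graphs.*

*(a) Some graph has no $\varepsilon$-nuclear approximation with fewer than $cn\varepsilon^{-2}$ nonzero entries.*

*(b) Every algorithm that outputs an $\varepsilon$-nuclear approximation with probability at least $2/3$ makes at least $cn\varepsilon^{-2}$ queries in the worst case.*

*(c) Every deterministic algorithm that estimates the spectral density to error $\varepsilon$ makes at least $cn\varepsilon^{-2}$ queries in the worst case. This includes algorithms with a fixed table.*

Parts (a) and (b) remove the factor $\log^2(1/\varepsilon)$ from Theorems 1.10 and 1.11 of Jin et al. (2024). Part (c) matches Theorem 3.2.

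### 3.5 Proof Overview

The matrix $SS^\top$ has rank at most $m$, so a small nuclear-norm change can alter the probe estimate substantially. A uniform bound needs approximations of $f(A)$ that are accurate in both Frobenius norm and operator norm.

At level $j$ we use two approximations of $A$, each with about $4^jn$ entries.

- The matrix $H_j$ keeps the heaviest entries. Its Frobenius errors are summable with the weights that chaining requires, but its operator error may be large.
- The matrix $M_j$ is obtained by unbiased random rounding. On average over this rounding, $f(M_j)$ is within $O(2^{-j})$ of $f(A)$ in operator norm. Its Frobenius errors would cost the same amount at every level.

We start from $f(M_j)$ and move toward $f(H_j)$ as far as an operator-norm budget permits. A Schatten 4-norm estimate shows that the resulting matrix inherits both advantages. Its increments across levels have short descriptions, so concentration and a union bound control all of them together.

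For Theorem 3.4, we encode sign matrices in graphs of degree about $\varepsilon^{-2}$. The matrices close to a given sparsity pattern form a convex set. Bounding the probability of that set directly avoids discretizing the entries of the sparsifier.

## 4 Conclusion and Future Work

One set of $O(\varepsilon^{-2}\log n)$ probes serves every graph on $n$ nodes. Combined with heavy-edge sparsification, it yields a non-uniform deterministic estimator with optimal query complexity and polynomial dependence on $1/\varepsilon$. The sparsification step is itself optimal up to constants.

We have not obtained an algorithm that is at once table-free, of bounded precision, and of running time $n\operatorname{poly}(\varepsilon^{-1},\log n)$. A probe matrix satisfying (1) and constructible within that time would give one. Closing the factor $\log(1/\varepsilon)$ in the number of probes also remains open.

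## References

- L. Adleman. Two theorems on random polynomial time. FOCS, 1978.
- A. Aleksandrov and V. Peller. Operator Hölder–Zygmund functions. *Adv. Math.*, 2010.
- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- C. Bekas, E. Kokiopoulou, and Y. Saad. An estimator for the diagonal of a matrix. *Appl. Numer. Math.*, 2007.
- R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva, and D. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. ITCS, 2024.
- Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.
- V. Braverman, A. Krishnan, and C. Musco. Sublinear time spectral density estimation. STOC, 2022.
- T. Chen, T. Trogdon, and S. Ubaru. Analysis of stochastic Lanczos quadrature for spectrum approximation. ICML, 2021.
- D. Cohen-Steiner, W. Kong, C. Sohler, and G. Valiant. Approximating the spectrum of a graph. KDD, 2018. arXiv:1712.01725.
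- K. Dong, A. Benson, and D. Bindel. Network density of states. KDD, 2019.
- M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*, 1990.
- Y. Jin, C. Musco, A. Sidford, and A. V. Singh. Moments, random walks, and limits for spectrum approximation. COLT, 2023.
- Y. Jin, I. Karmarkar, C. Musco, A. Sidford, and A. V. Singh. Faster spectral density estimation and sparsification in the nuclear norm. COLT, 2024. arXiv:2406.07521.
- I. Korec and J. Wiedermann. Deterministic verification of integer matrix multiplication in quadratic time. SOFSEM, 2014.
- R.-H. Li, M. Liao, and Y. Yang. Classical and quantum spectral density estimation under local graph access. arXiv:2608.22769, 2026.
- P. Peng, Y. Wang, J. Q. Yang, and Y. Yang. An exponential lower bound for spectral density estimation on unweighted graphs. arXiv:2606.28188, 2026.
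- D. Potapov and F. Sukochev. Operator-Lipschitz functions in Schatten–von Neumann classes. *Acta Math.*, 2011.
- M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
- A. Weiße, G. Wellein, A. Alvermann, and H. Fehske. The kernel polynomial method. *Rev. Mod. Phys.*, 2006.

## A Preliminaries

| Notation | Meaning |
|---|---|
| $\lVert B\rVert,\ \lVert B\rVert_F,\ \lVert B\rVert_*$ | Operator, Frobenius, and nuclear norms |
| $\lVert B\rVert_4$ | Schatten 4-norm |
| $\langle B,B'\rangle$ | $\operatorname{tr}(B^\top B')$ |
| $\operatorname{nnz}(B)$ | Number of nonzero entries |
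| $r_a(B)$ | Sum of row $a$ |
| $C$ | An absolute constant that may change between occurrences |

Logarithms are natural unless a base is shown. We use five published results.

**Lemma A.1** (Jin et al., 2024, Theorems 1.4 and 2.1). *For $\eta\in(0,1)$, the matrix $\tilde A$ in Algorithm 1 can be computed deterministically with $O(n\eta^{-2})$ queries and operations. It has at most $2\eta^{-2}$ nonzero entries per row, $\|\tilde A\|\le1$, and $\|A-\tilde A\|_*\le\eta n$.*

**Lemma A.2** (Hanson–Wright; Rudelson and Vershynin, 2013). *For a vector $\xi$ of independent uniform signs, a square matrix $Q$, and $h>0$,*
$$\Pr\big[|\xi^\top Q\xi-\operatorname{tr}Q|>C(\|Q\|_F\sqrt h+\|Q\|h)\big]\le2e^{-h}.$$

**Lemma A.3.** *For symmetric $X,Y$ and 1-Lipschitz $f:\mathbb R\to\mathbb R$,*
$$\|f(X)-f(Y)\|_F\le\|X-Y\|_F,\qquad \|f(X)-f(Y)\|_4\le C\|X-Y\|_4.$$

The first inequality follows by expanding in the two eigenbases. The second is the case $p=4$ of Potapov and Sukochev (2011).

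**Lemma A.4** (Alon, 2009). *An $N\times N$ matrix with unit diagonal and off-diagonal entries at most $\gamma$ in absolute value, where $N^{-1/2}\le\gamma\le1/4$, has rank $\Omega(\gamma^{-2}\log N/\log(1/\gamma))$.*

**Lemma A.5** (Talagrand, 1995). *If $X$ is uniform on $\{\pm1\}^N$ and $K\subseteq\mathbb R^N$ is convex, then*
$$\Pr[X\in K]\,\Pr[\operatorname{dist}(X,K)\ge t]\le e^{-t^2/16}.$$

## B Theorem 3.1 Proof Details

Put $\Gamma=SS^\top-I$ and define the seminorm
$$\|B\|_S=\sum_a|(B\Gamma)_{aa}|=\max_D\operatorname{tr}(DB\Gamma),$$
where $D$ ranges over diagonal sign matrices. The left side of (1) is $\|f(A)\|_S/n$. The rows of $S$ are unit vectors, so $\Gamma$ has zero diagonal and $\|\Gamma\|_*\le2n$. Hence
$$\|I\|_S=0,\qquad \|B\|_S\le2n\|B\|.\tag{2}$$

Fix $B$ and $h\ge n$. Apply Lemma A.2 to $Q=I_m\otimes DB/m$ with parameter $3h$, and take a union bound over $D$. This gives
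$$\Pr\Big[\|B\|_S>C\Big(\|B\|_F\sqrt{h/m}+\|B\|\,h/m\Big)\Big]\le e^{-h}.\tag{3}$$

By (2), we may assume $f(0)=0$, and the theorem is immediate when $m\le\log n$. Assume $m>\log n$, and choose the integer $J\ge0$ such that
$$2^J\le\sqrt{m/\log n}<2^{J+1}.\tag{4}$$
In particular, $4^J\le2n$.

### B.1 Averaging over a centered perturbation

**Lemma B.1.** *Let $M$ be a fixed symmetric matrix. Let $V$ be a random symmetric matrix taking finitely many values, with $\mathbb EV=0$ and $\|\mathbb EV^2\|\le\sigma^2$. Then every 1-Lipschitz $f:\mathbb R\to\mathbb R$ satisfies*
$$\|\mathbb Ef(M+V)-f(M)\|\le8\sigma.$$

*Proof.* Fix a real unit vector $u$. Define a finitely supported signed measure $\nu$ by
$$\int g\,d\nu=u^\top(\mathbb Eg(M+V)-g(M))u.$$
It is a difference of two probability measures.

For $z=x+iy$ with $y>0$, put $R=(M-z)^{-1}$ and $R_V=(M+V-z)^{-1}$. The resolvent identity gives
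$$R_V=R-RVR+RVR_VVR.$$
The middle term has mean zero. Since $R^\top=R$ and $\|R_V\|\le1/y$,
$$\Big|\int\frac{d\nu(\lambda)}{\lambda-z}\Big|\le\frac{\mathbb E\|VRu\|^2}{y}\le\frac{\sigma^2\|Ru\|^2}{y}.$$

The spectral theorem gives $\int_{\mathbb R}\|Ru\|^2dx=\pi/y$. Let $P_y(x)=y/(\pi(x^2+y^2))$ be the Poisson kernel. Taking imaginary parts above, and also using that $\nu$ has total variation at most $2$, we get
$$\|P_y*\nu\|_{L^1}\le\min(2,\sigma^2/y^2).$$

The function $F(x)=\nu((-\infty,x])$ is compactly supported. We claim that
$$F=-4\int_0^\infty y\,P_y'*P_y*\nu\,dy.$$
Since $\|P_y'\|_{L^1}=2/(\pi y)$, the integral converges absolutely in $L^1$. At $\omega\ne0$, its Fourier transform is
$$-4i\omega\hat\nu(\omega)\int_0^\infty ye^{-2y|\omega|}dy=\frac{\hat\nu(\omega)}{i\omega}=\hat F(\omega),$$
which proves the claim. Therefore
$$\Big|\int f\,d\nu\Big|\le\|F\|_{L^1}\le\frac8\pi\int_0^\infty\min(2,\sigma^2/y^2)\,dy=\frac{16\sqrt2}{\pi}\sigma\le8\sigma.$$
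Take the supremum over $u$. ∎

### B.2 Two sparse approximations

For a symmetric nonnegative matrix $M$ and $j\ge0$, set
$$\kappa_{ab}=1+\lfloor\max(r_a(M),r_b(M))\rfloor,\qquad g_{ab}=4^{-j}/\kappa_{ab}.$$
Define the random matrix $\mathcal R_j(M)$ as follows. Independently for $a\le b$, round $M_{ab}$ to an adjacent multiple of $g_{ab}$, preserving its mean. Then fill in the lower triangle by symmetry.

Let $V=\mathcal R_j(M)-M$. We have $|V_{ab}|\le4^{-j}$ and $\mathbb EV_{ab}^2\le g_{ab}M_{ab}$. Since $\kappa_{ab}>r_a(M)$,
$$\sum_b\mathbb EV_{ab}^2\le4^{-j}\quad\text{for every }a.\tag{5}$$
Independence makes $\mathbb EV^2$ diagonal. Lemma B.1 thus gives, for every such $M$ and every 1-Lipschitz $f$,
$$\|\mathbb Ef(\mathcal R_j(M))-f(M)\|\le8\cdot2^{-j}.\tag{6}$$

Let $\mathcal M$ be the set of symmetric $n\times n$ matrices whose entries have the form $p/q$, with integers $0\le p\le18n^2$ and $1\le q\le6n^2$. At most $(108n^6)^s\le n^{13s}$ of these matrices have exactly $s$ nonzero entries.

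**Lemma B.2.** *For $A\in\mathcal A_n$, let $M_{J+1}=A$ and $M_j=\mathcal R_j(M_{j+1})$ for $j=J,\dots,0$, with fresh randomness at each step. For $0\le j\le J$, we have $M_j\in\mathcal M$ and*
$$\mathbb E\operatorname{nnz}(M_j)\le4^{j+1}n,\qquad \mathbb E\|M_j-A\|_4^4\le64n\,16^{-j}.$$

*Proof.* Every entry stays below $1+\sum_{i\ge0}4^{-i}<3$. Hence $\kappa_{ab}\le3n$ at each step, and $4^j\kappa_{ab}\le6n^2$. This proves $M_j\in\mathcal M$.

Since $\|A\|\le1$, both $\sum_ar_a(A)=\mathbf1^\top A\mathbf1$ and $\sum_ar_a(A)^2=\|A\mathbf1\|^2$ are at most $n$. Each row sum is a martingale along the rounding steps, so (5) gives
$$\mathbb Er_a(M_{j+1})^2\le r_a(A)^2+1/3.$$
Conditionally on $M_{j+1}$, the entry $(M_j)_{ab}$ is nonzero with probability at most $(M_{j+1})_{ab}/g_{ab}$. Using $\kappa_{ab}\le1+r_a+r_b$, we obtain
$$\mathbb E\operatorname{nnz}(M_j)\le4^j\,\mathbb E\sum_a\big(r_a(M_{j+1})+2r_a(M_{j+1})^2\big)\le4^{j+1}n.$$

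For the last bound, condition on $M_{i+1}$ and let $V=M_i-M_{i+1}$. A product $V_{ab}V_{bc}V_{cd}V_{da}$ has mean zero unless $a=c$ or $b=d$. Thus
$$\mathbb E\operatorname{tr}V^4\le2\sum_a\mathbb E\Big(\sum_bV_{ab}^2\Big)^2\le2n(16^{-i}+16^{-i}4^{-i})\le4n\,16^{-i}.$$
Sum over $i\ge j$ using the triangle inequality for $(\mathbb E\|\cdot\|_4^4)^{1/4}$. ∎

For the second approximation, keep the $4^jn$ largest entries of $A$ on or above the diagonal, or all of them if there are fewer. Round them down to multiples of $n^{-2}$, and fill in by symmetry. Call the result $H_j$. Then $H_j\in\mathcal M$ and $\operatorname{nnz}(H_j)\le2\cdot4^jn$.

**Lemma B.3.** $\ \sum_{j=0}^J2^j\|A-H_j\|_F\le8\sqrt n$.

*Proof.* List the entries on or above the diagonal as $\alpha_1\ge\alpha_2\ge\cdots$, padded with zeros. Group their indices into $(0,n]$ and the intervals $(4^in,4^{i+1}n]$. Since $\sum_t\alpha_t\le n$, monotonicity gives $\sum_{i\ge0}4^i\alpha_{4^in}\le4/3$. The same grouping gives
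$$\|A-H_j\|_F\le\sqrt{6n}\sum_{i\ge j}2^i\alpha_{4^in}+\frac1n.$$
Multiply by $2^j$ and exchange the sums. The total is at most $\frac83\sqrt{6n}+2^{J+1}/n\le8\sqrt n$. ∎

### B.3 Combining the approximations

Let $\mathcal F$ consist of the continuous functions that vanish at $0$, have slope $\pm1$ on each interval $[i/n,(i+1)/n]\subseteq[-1,1]$, and are constant on each side of $[-1,1]$. There are $4^n$ such functions, all bounded by $1$.

Every 1-Lipschitz function vanishing at $0$ is within $2/n$ of a member of $\mathcal F$ on $[-1,1]$. To find that member, move outward from $0$ and always step toward the next target value. By (2), this replacement changes $\|f(A)\|_S$ by at most $4$, which (1) absorbs because $m\le n$. It therefore suffices to treat $f\in\mathcal F$.

Set
$$\theta_j=2^{-j}\,2^{(J-j)/2}.$$
Let $\Pi_j$ clip the eigenvalues of a symmetric matrix to $[-\theta_j,\theta_j]$. This is the Frobenius projection onto the operator-norm ball of radius $\theta_j$. Define
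$$B_j(M,H)=f(M)+\Pi_j\big(f(H)-f(M)\big).$$
By construction,
$$\|B_j(M,H)-f(M)\|\le\theta_j.\tag{7}$$

**Lemma B.4.** *Let $\rho_j=(\mathbb E\|B_j(M_j,H_j)-f(A)\|_F^2)^{1/2}$. Then $\sum_{j=0}^J2^j\rho_j\le C\sqrt n$.*

*Proof.* Write $\psi(Y)=\|Y-\Pi_jY\|_F$. As a distance to a set, $\psi$ is 1-Lipschitz in Frobenius norm. Since $(|\lambda|-\theta_j)_+\le\lambda^2/\theta_j$, we also have $\psi(Y)\le\|Y\|_4^2/\theta_j$. By Lemma A.3,
$$\begin{aligned}
\|B_j(M_j,H_j)-f(H_j)\|_F&=\psi\big(f(H_j)-f(M_j)\big)\\
&\le\|f(H_j)-f(A)\|_F+\psi\big(f(A)-f(M_j)\big)\\
&\le\|H_j-A\|_F+C\|A-M_j\|_4^2/\theta_j.
\end{aligned}$$
Lemmas A.3 and B.2 now give
$$\rho_j\le2\|A-H_j\|_F+C\sqrt n\,2^{-j}2^{-(J-j)/2}.$$
Apply Lemma B.3 and sum the geometric series. ∎

### B.4 Proof of Theorem 3.1

**One event for all graphs.** For $f\in\mathcal F$ and $M,H,H'\in\mathcal M$, define $\Delta_0(M,H,H')=B_0(M,H)$ and
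$$\Delta_j(M,H,H')=B_j(M,H)-\mathbb E\,B_{j-1}(\mathcal R_{j-1}(M),H'),\qquad1\le j\le J.$$
The expectation is over the rounding. These matrices form a finite deterministic family that depends on neither $S$ nor $A$.

For $j\ge1$, (6) and (7) give
$$\|\Delta_j\|\le\theta_j+\theta_{j-1}+16\cdot2^{-j}\le20\theta_j.$$
Also $\|\Delta_0\|\le1+\theta_0\le20\theta_0$.

Assign to each tuple $(f,j,M,H,H')$ the number
$$h=20\big(n+\operatorname{nnz}(M)+\operatorname{nnz}(H)+\operatorname{nnz}(H')\big)\log n\ \ge n.$$
The count of matrices in $\mathcal M$ yields
$$\sum_{\text{tuples}}e^{-h}\le4^n(J+1)\,n^{-20n}\Big(\sum_{s\ge0}n^{-7s}\Big)^3\le n^{-4n}.$$
By (3), with probability at least $1-n^{-4n}$, every tuple satisfies
$$\|\Delta_j\|_S\le C\Big(\|\Delta_j\|_F\sqrt{h/m}+\theta_jh/m\Big).\tag{8}$$
Fix an $S$ in this event. All remaining expectations are over auxiliary rounding only.

**Decomposing a given graph.** Take any $A\in\mathcal A_n$ and $f\in\mathcal F$. Construct $M_j$ and $H_j$ as above, and put $H_{-1}=0$. Let $Z_j=\Delta_j(M_j,H_j,H_{j-1})$, and let $h_j$ be the number assigned to this tuple.

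Given $M_j$, the matrix $M_{j-1}$ has the law of $\mathcal R_{j-1}(M_j)$. The expectations therefore telescope:
$$\mathbb EB_J(M_J,H_J)=\sum_{j=0}^J\mathbb EZ_j.$$
By (6) and (7), the left side is within $9\cdot2^{-J}$ of $f(A)$ in operator norm.

Set $\rho_{-1}=\sqrt n$, which bounds $\|f(A)\|_F$. Conditional Jensen's inequality and the sparsity bounds give
$$(\mathbb E\|Z_j\|_F^2)^{1/2}\le\rho_j+\rho_{j-1},\qquad \mathbb Eh_j\le C\,4^jn\log n.$$
Combine (2), (8), convexity of the seminorm, and Cauchy–Schwarz:
$$\|f(A)\|_S\le18n2^{-J}+C\sqrt{\frac{n\log n}{m}}\sum_{j=0}^J2^j(\rho_j+\rho_{j-1})+C\frac{n\log n}{m}\sum_{j=0}^J4^j\theta_j.$$

The first sum is $O(\sqrt n)$ by Lemma B.4. The second equals $2^{J/2}\sum_{j\le J}2^{j/2}\le4\cdot2^J$. By (4), each of the three terms is $O(n\sqrt{\log n/m})$. This proves (1). Summing the diagonal errors and taking the supremum over $f$ gives the Wasserstein bound. ∎

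## C Theorem 3.2 Proof Details

### C.1 Recovering a distribution from moments

The next lemma is the damped kernel polynomial method (Weiße et al., 2006; Braverman et al., 2022). We include a short proof.

**Lemma C.1.** *Let $\mu$ be a probability measure on $[-1,1]$. Given its Chebyshev moments $\tau_1,\dots,\tau_k$ to error $k^{-2}$ each, one can compute a distribution within $10/k$ of $\mu$ in $W_1$. This takes $O(k^2)$ arithmetic and trigonometric operations at precision $O(\log k)$.*

*Proof.* Let $\varphi\in[-\pi,\pi]$ have the Fejér–Korovkin density, which is proportional to
$$\Big|\sum_{s=0}^k\sin\frac{\pi(s+1)}{k+2}\,e^{is\varphi}\Big|^2.$$
This density has the form $\frac1{2\pi}(1+2\sum_{t=1}^kb_t\cos t\varphi)$, with $|b_t|\le1$ and $b_1=\cos\frac\pi{k+2}$.

Let $\cos\vartheta\sim\mu$ be independent of $\varphi$, and put $Y=\cos(\vartheta+\varphi)$. Then $\mathbb E|Y-\cos\vartheta|\le\sqrt{2-2b_1}\le\pi/k$. For $\alpha\in[0,\pi]$,
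$$\Pr[Y\ge\cos\alpha]=\frac\alpha\pi+\frac2\pi\sum_{t=1}^kb_t\tau_t\frac{\sin t\alpha}{t}.$$

The given moments let us evaluate this expression at $\alpha=\pi i/k$, for $0\le i\le k$, to error $1/k$. Take running maxima, clip to $[0,1]$, and set the last value to $1$. These steps preserve the error bound and define a distribution on the points $\cos(\pi i/k)$.

Rounding $Y$ down to this grid costs at most $\pi/k$. The errors in the tail probabilities cost at most $2/k$. Approximating the grid points costs at most $1/k$. Including the smoothing error, the total is below $10/k$. ∎

### C.2 Proof of Theorem 3.2

All three algorithms use $\eta$ and $k$ from Algorithm 1 and query the graph only to form $\tilde A$. By Lemma A.1, $\tilde A\in\mathcal A_n$ and $W_1(\mu_A,\mu_{\tilde A})\le\eta$.

**(a)** Theorem 3.1 gives $W_1(\mu_{\tilde A,S},\mu_{\tilde A})\le\eta$. If $S=I$, this distance is zero. Lemma C.1 adds at most $\eta$, so the total error is at most $\varepsilon$. The cost is dominated by at most $km$ products with $\tilde A$, which take $O(n\varepsilon^{-5}\log n)$ operations.

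An error introduced at one step of the recurrence is propagated by a second-kind Chebyshev polynomial $U_t(\tilde A)$, whose norm is at most $t+1$. Thus per-step errors accumulate by a factor $O(k^2)$. Since $k=O(n)$, precision $O(\log n)$ suffices.

**(b)** Let $P_{ab}=w_{ab}/d_a$ on the retained edges, and $P_{ab}=0$ elsewhere. The matrix $P$ is substochastic and $\operatorname{tr}P^t=\operatorname{tr}\tilde A^t$. Put $\zeta=3^{-k}k^{-3}$.

For each node $a$, start with the row vector $p_{a,0}=e_a^\top$. Obtain $p_{a,s}$ from $p_{a,s-1}P$ by rounding each coordinate downward, by at most $\zeta$, to a nonnegative multiple of $\zeta/2$. Each $p_{a,s}$ has at most $2/\zeta$ nonzero coordinates. Computing all of them for $s\le k$ therefore takes $n\,2^{O(1/\varepsilon)}$ operations.

Let $\delta_{a,s}\in[0,\zeta]^n$ be the vector removed at step $s$. For $t\le k$,
$$0\le\operatorname{tr}P^t-\sum_ap_{a,t}(a)=\sum_{s=1}^t\sum_{a,b}\delta_{a,s}(b)(P^{t-s})_{ba}\le k\zeta n.$$
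The absolute coefficients of $T_t$ sum to at most $3^t$. We thus know the Chebyshev moments of $\mu_{\tilde A}$ to error $k^{-2}$, and Lemma C.1 applies.

**(c)** We use Kronecker substitution. Korec and Wiedermann (2014) use long numbers similarly to verify matrix products.

Let $q$ be the least power of two with $q\ge2\eta^{-3}$. By binary search, round the entries of $q\tilde A$ down to obtain a nonnegative integer matrix $Z$. Then $\|Z\|\le q$ and $\|\tilde A-Z/q\|\le\eta$.

Let $x$ be the least power of two exceeding $nq^k$. Set $u_a=x^a$ and $v_b=x^{n-b}$. For $t\le k$,
$$u^\top Z^tv=\sum_{a,b}(Z^t)_{ab}\,x^{n+a-b}.$$
Each power of $x$ has an integer coefficient in $[0,nq^k]$. Hence the base-$x$ digit at position $n$ is exactly $\operatorname{tr}Z^t$.

These $k$ numbers can be computed in $O(kn\eta^{-2})$ operations. Each is below $x^{2n}$, so its binary digits can be extracted with $O(n\log x)$ halvings, comparisons, and subtractions. The total is $O(n\varepsilon^{-3}\log n)$. Apply Lemma C.1 to the moments of $\mu_{Z/q}$. ∎

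## D Lower Bound Proof Details

### D.1 Proof of Theorem 3.3

Rescale $S$ so that $\|S\|_F^2=n$, and let $s_a$ be its rows. Apply the hypothesis to a matching $\mathcal P$ with the test functions $x$ and $|x|$. This gives
$$\Big|2\sum_{\{a,b\}\in\mathcal P}\langle s_a,s_b\rangle\Big|\le\varepsilon n,\qquad \Big|\sum_{a\text{ matched}}(\|s_a\|^2-1)\Big|\le\varepsilon n.$$

Match all but at most one of the rows with $\|s_a\|^2\le1/2$. The second inequality shows that there are at most $2\varepsilon n+1\le n/4$ such rows. Delete them.

Among the remaining rows, choose a maximal matching of pairs with $|\langle s_a,s_b\rangle|>8\varepsilon$. By the first inequality, it has at most $n/16$ pairs of each sign. Delete its at most $n/4$ rows.

At least $n/2$ rows remain. After normalization, their pairwise inner products are at most $16\varepsilon$ in absolute value. Their Gram matrix has rank at most $m$, so Lemma A.4 completes the proof. ∎

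### D.2 The hard graphs

Let $d$ be the largest power of two with $d\le2^{-20}\varepsilon^{-2}$, and put $r=\lfloor n/(4d)\rfloor$. Then
$$d\ge64,\qquad r\ge\frac n{8d},\qquad r\sqrt d\ge128\varepsilon n,\qquad rd^2=\Omega(n\varepsilon^{-2}).\tag{9}$$

Given $X\in\{\pm1\}^{d\times d}$, form a graph on $\{L,R\}\times[d]\times\{\pm1\}$ by joining $(L,a,\sigma)$ to $(R,b,\sigma X_{ab})$. It is $d$-regular. Order each neighbor list by the index in $[d]$, so that a query reveals at most one entry of $X$.

Split functions on the nodes into those even and those odd in $\sigma$. In this fixed orthogonal decomposition, the normalized adjacency matrix is
$$\frac1d\begin{pmatrix}0&\mathbf1\mathbf1^\top\\\mathbf1\mathbf1^\top&0\end{pmatrix}\ \oplus\ \frac1d\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.\tag{10}$$
Our instances are disjoint unions of $r$ such graphs, given by $X_1,\dots,X_r$, padded with isolated nodes.

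We also need a standard norm bound. If the entries of a $d\times d$ matrix $Y$ are independent and each is either a uniform sign or identically zero, then
$$\Pr[\|Y\|>8\sqrt d]\le81^de^{-8d}\le e^{-3d}.\tag{11}$$
Indeed, $\|Y\|$ is at most twice the maximum of $u^\top Yv$ over two $1/4$-nets of the sphere, each of size at most $9^d$. Hoeffding's inequality bounds each term.

**Lemma D.1.** *Let $\beta=10^{-4}$ and $d\ge64$. There is $X\in\{\pm1\}^{d\times d}$ such that $\|X-Y\|_*>d^{3/2}/32$ for every real matrix $Y$ with $\operatorname{nnz}(Y)\le\beta d^2$.*

*Proof.* Draw $X$ uniformly. For a set $\Lambda$ of $\lfloor\beta d^2\rfloor$ positions, consider the convex set
$$K_\Lambda=\{Y+Z:\operatorname{supp}Y\subseteq\Lambda,\ \|Z\|_*\le d^{3/2}/32\}.$$
Let $X^\circ$ be $X$ with its entries in $\Lambda$ set to zero. By (11), $\|X^\circ\|\le8\sqrt d$ with probability at least $1/2$. On that event, every $Y+Z\in K_\Lambda$ satisfies
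$$\langle X^\circ,X-Y-Z\rangle\ge\frac{d^2}2-8\sqrt d\cdot\frac{d^{3/2}}{32}=\frac{d^2}4.$$
Since $\|X^\circ\|_F\le d$, the Frobenius distance from $X$ to $K_\Lambda$ is then at least $d/4$. Lemma A.5 gives $\Pr[X\in K_\Lambda]\le2e^{-d^2/256}$.

There are at most $(e/\beta)^{\beta d^2}\le e^{d^2/512}$ choices of $\Lambda$. The union bound is therefore below one. ∎

### D.3 Proof of Theorem 3.4

**(a)** Use the matrix $X$ of Lemma D.1 in every block. Given any matrix $M$, define for block $\ell$
$$Y_\ell(a,b)=\frac d2\sum_{\sigma,\sigma'}\sigma\sigma'\,M_{(\ell,L,a,\sigma),(\ell,R,b,\sigma')}.$$
Then $\sum_\ell\operatorname{nnz}(Y_\ell)\le\operatorname{nnz}(M)$.

The matrices $(X-Y_\ell)/d$ are the diagonal blocks of $U^\top(A-M)V$, where $U$ and $V$ have orthonormal columns spanning the odd functions on the left and right nodes. Compressing a matrix and keeping its diagonal blocks cannot increase its nuclear norm. Hence
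$$\|A-M\|_*\ge\frac1d\sum_\ell\|X-Y_\ell\|_*.$$

If $\operatorname{nnz}(M)\le\beta rd^2/2$, at least half the $Y_\ell$ have at most $\beta d^2$ nonzero entries. Lemma D.1 and (9) then give $\|A-M\|_*>r\sqrt d/64>\varepsilon n$.

**(b)** Suppose an algorithm makes at most $rd^2/2$ queries. Draw all entries of $X_1,\dots,X_r$ independently and uniformly, and run the algorithm. Resample every unread entry to obtain $X_1',\dots,X_r'$, with normalized adjacency matrix $A'$.

The second instance is also uniform. With the same internal randomness, the algorithm has the same transcript and output on it. With probability at least $1/3$, that output is correct for both instances, in which case $\|A-A'\|_*\le2\varepsilon n$.

By Hoeffding's inequality, the instances differ in at least $rd^2/8$ entries with probability at least $0.9$. By (11) and Markov's inequality, with probability at least $0.9$, at most $r/16$ blocks have $\|X_\ell\|>8\sqrt d$. So all three events occur together with positive probability.

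In that case, the blocks with $\|X_\ell\|\le8\sqrt d$ contain at least $rd^2/16$ differences. Such a block with $t_\ell$ differences satisfies
$$\|X_\ell-X_\ell'\|_*\ge\frac{\langle X_\ell,X_\ell-X_\ell'\rangle}{\|X_\ell\|}\ge\frac{t_\ell}{4\sqrt d}.$$
By (10) and (9),
$$\|A-A'\|_*=\frac2d\sum_\ell\|X_\ell-X_\ell'\|_*\ge\frac{r\sqrt d}{32}\ge4\varepsilon n,$$
a contradiction.

**(c)** Run a deterministic algorithm on the instance in which every $X_\ell$ is all ones. By (10), this instance has $\|A\|_*=4r$. Suppose the algorithm reads $q_\ell$ entries of block $\ell$, with $\sum_\ell q_\ell\le rd^2/4$.

Let $\mathsf H$ be a $d\times d$ Hadamard matrix. Form $X_\ell'$ by keeping the entries that were read and taking all others from $\mathsf H$. The algorithm has the same output on the resulting matrix $A'$. However,
$$\|X_\ell'\|_*\ge\frac{\langle X_\ell',\mathsf H\rangle}{\sqrt d}\ge\frac{d^2-2q_\ell}{\sqrt d},$$
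so $\|A'\|_*\ge2r+r\sqrt d$. Testing with $|x|$ and using (9) gives
$$W_1(\mu_A,\mu_{A'})\ge\frac{r(\sqrt d-2)}n\ge\frac{r\sqrt d}{2n}>2\varepsilon.$$
The output cannot be correct for both graphs.

Each part gives a lower bound of $\Omega(rd^2)$, which is $\Omega(n\varepsilon^{-2})$ by (9). ∎
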